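# Minimizer Selection and Persistent Rotation in Heterogeneous Multi-Agent Systems With State-Dependent Stepsizes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper asks which minimizer is found by the distributed optimization algorithm of Mo, Li and Huang when the team objective function has more than one. In that algorithm, each agent generates its stepsize from a clock whose rate depends on its own state. We show that the vanishing mismatch between the stepsizes acts as a momentum, which moves the agents along the optimal set in logarithmic time. Suppose the graphs are balanced and jointly strongly connected, and any two team minimizers differ in some local cost. Then at most one point can be the limit of the positions, whatever the initial values, and it solves a variational inequality determined by the network. On a fixed graph, convergence is guaranteed for all such problems with the origin in the relative interior of the optimal set if and only if the graph is undirected. On a directed triangle with explicit $C^2$ convex costs, almost every initial value makes the agents rotate forever along a circle of minimizers, through an angle asymptotic to $(\sqrt3/2)\ln k$. Finally, an example with two slowly switching undirected graphs is given in which no trajectory converges.

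**INDEX TERMS** Distributed optimization, multi-agent systems, nonuniform stepsizes, minimizer selection, limit cycle.

## I. INTRODUCTION

Distributed gradient methods allow a network to minimize a sum of convex functions through local communication. The classical algorithms [1], [2] use a common stepsize sequence, whose square summability was relaxed in [3]. To avoid a common schedule, state-dependent gradient gains were introduced in [4]. In [5], [6], agent $i$ uses the stepsize $1/\sqrt{p_i}$, where its clock $p_i$ advances at the rate $\arctan(e^{\|x_i\|})$. Mo, Li and Huang [7] extended this design to networks containing both first-order and second-order agents.

The analyses in [5]–[7] show that $p_i/p_j\to1$ and then treat the mismatch as an error term. This gives consensus and convergence to the optimal *set*. However, two stepsizes can still differ by order $1/k$, which is not summable, and inside the optimal set there is no team gradient to oppose the resulting drift. To our knowledge, its effect has not been studied.

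In this paper, we study this effect for the unmodified algorithm of [7]. We keep the assumptions of [7] and add that the local costs distinguish the team minimizers. The contributions are as follows.

1. Beyond the set convergence in [5]–[7], we identify the only possible limit of the positions (Theorem 1) and give two sufficient conditions for convergence to it (Theorem 2). On a fixed undirected graph, it is the team minimizer of least electrical energy.
2. For problems with the origin in the relative interior of the optimal set, we show that the fixed graphs guaranteeing convergence are exactly the undirected ones (Theorem 3 and Corollary 1). In [12], a different algorithm was shown to fail on a balanced digraph through linear instability. Here consensus and optimality both hold, yet the positions have no limit.
3. Several centralized methods have nonconvergent iterates on specially constructed smooth convex functions [8], [9]. On the other hand, AdaGrad, whose stepsize is also the inverse square root of a state-dependent sum, converges on such functions [10], [11]. We prove that three agents on a directed triangle fail to converge from *almost every* initial value for elementary convex costs, and we compute their orbit (Theorem 4 and Example 1).

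The proofs use the ODE method of stochastic approximation [13]. Slow motion along a set of minimizers is known for stochastic gradient descent [14], where it is driven by noise. The motion found here is deterministic and of second order. Its instability is of the kind caused by circulatory forces in mechanics [15].

*Notations:* $\mathbf 1$ is the all-ones vector and $L^+$ is the Moore–Penrose inverse of $L$. For a convex set $X$, $\operatorname{ri}X$ is its relative interior and $\mathcal N_X(x)=\{\nu:\langle\nu,x'-x\rangle\le0\ \forall x'\in X\}$ is its normal cone. The letters $c,c'$ denote positive constants that may change from line to line.

## II. PRELIMINARIES

Let $\mathcal G(k)$ be a directed graph on $N$ nodes with weights $a_{ij}(k)\ge0$ and $a_{ii}(k)=0$, where $a_{ij}(k)>0$ means that $i$ receives information from $j$. Its Laplacian $L(k)$ has diagonal entries $\sum_ja_{ij}(k)$ and off-diagonal entries $-a_{ij}(k)$. The graph is balanced if $\mathbf 1^\top L(k)=0$, and undirected if $L(k)$ is symmetric. A balanced graph satisfies

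$$x^\top Lx=\tfrac12\sum\nolimits_{i,j}a_{ij}(x_i-x_j)^2. \tag{1}$$

If it is also strongly connected, then $L^+$ inverts $L$ on $\mathbf 1^\perp$, and its symmetric part is positive definite there.

Let $H(r)=\arctan e^r$, $h(x)=H(\|x\|)$ and $\phi(r)=H'(r)/r=1/(2r\cosh r)$. Then $\pi/4\le h<\pi/2$ and $h$ is $\frac12$-Lipschitz. For $x\ne0$, we have $\nabla h(x)=\phi(\|x\|)x$ and $\|\nabla^2h(x)\|\le1/(2\|x\|)$. We set $\nabla h(0)=0$.

## III. MAIN RESULTS

We first recall the setting of [7]. A second-order agent obeys $x_i(k+1)=x_i(k)+Tv_i(k)$ and $v_i(k+1)=v_i(k)+Tu_i(k)$. A first-order agent obeys $x_i(k+1)=x_i(k)+Tu_i(k)$. Agent $i$ holds a differentiable convex function $f_i:\mathbf R^q\to\mathbf R$, and $X$ is the set of minimizers of $f=\sum_if_i$.

*Assumption 1:* Each $f_i$ has a nonempty bounded set of minimizers.

*Assumption 2:* Each $\mathcal G(k)$ is balanced. For some $\sigma\in(0,1)$, all nonzero weights lie in $[\sigma/T,1]$ and $0<T<(1-\sigma)/N$.

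*Assumption 3:* Time can be partitioned into intervals of bounded length, over each of which the union graph is strongly connected.

These three assumptions hold throughout. They imply that each $f_i$ is coercive, that $X$ is nonempty, compact and convex, and that $W(k)=I-TL(k)$ is doubly stochastic.

Let $y_i=x_i+v_i$ for second-order agents and $y_i=x_i$ for first-order agents. With $w_i(k)=\sum_jW_{ij}(k)y_j(k)$ and $s_i=p_i^{-1/2}$, the closed-loop system of [7] is

$$y_i(k+1)=w_i(k)-Td_i(k),\qquad p_i(k+1)=p_i(k)+Th(y_i(k)), \tag{2}$$

where $p_i(0)>0$, and $d_i=s_i\nabla f_i(w_i)$ if $\|\nabla f_i(w_i)\|^2<\sqrt{p_i}$, while $d_i=0$ otherwise. Second-order agents also satisfy $x_i(k+1)=(1-T)x_i(k)+Ty_i(k)$.

Fix $x^0\in X$ and let $g_i=\nabla f_i(x^0)$, so that $\sum_ig_i=0$. The nonnegative functions $f_i(x)-f_i(x^0)-g_i^\top(x-x^0)$ sum to $f-\min f$. Each therefore vanishes on $X$, and $\nabla f_i=g_i$ on all of $X$. Let $G$ be the matrix with rows $g_i^\top$, and let $S=\operatorname{span}(X-X)$.

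*Assumption 4:* $X$ has more than one point, and any two of its points differ in the value of some $f_i$. Equivalently, $S\neq\{0\}$ and $G$ is injective on $S$.

Define

$$z_k=\frac1N\sum_iy_i(k),\qquad \xi_i(k)=y_i(k)-z_k,\qquad P_k=\frac1N\sum_ip_i(k),$$

$$\alpha_k=P_k^{-1/2},\qquad \beta_k=T\alpha_k^2,\qquad \eta_k=\frac{\alpha_k}{2N}\sum_i(p_i(k)-P_k)g_i .$$

Note that $\beta_k$ is of exact order $1/k$. The vector $\eta_k$ will be the momentum. The network enters through the matrices

$$E(0)=0,\quad E(k+1)=W(k)E(k)-TG,\quad M_k=-\frac{G^\top E(k)}{2N},\quad \bar M_k=\frac1{2\sqrt k}\sum_{s=1}^k\frac{M_s}{\sqrt s}.$$

Let $\mathcal M$ be the set of limit points of $\bar M_k$. It does not depend on the initial values.

We use the standard fact [16] that, under Assumptions 2 and 3,

$$\|W(k)\cdots W(s)-\mathbf 1\mathbf 1^\top/N\|\le c\theta^{k-s}\quad\text{for some }\theta<1. \tag{3}$$

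Thus, if a recursion with matrices $W(k)$ has zero-sum states and an input of size $O(\alpha_k^j)$ or $o(\alpha_k^j)$, its state has the same size.

**Lemma 1:** The sequence $M_k$ is bounded, and $x^\top Mx\ge\frac{T}{4N}\|Gx\|^2$ for all $M\in\mathcal M$ and $x\in\mathbf R^q$. On a fixed graph, $E(k)\to-L^+G$ geometrically, and $\mathcal M$ consists of the single matrix

$$M=G^\top L^+G/(2N). \tag{4}$$

*Proof:* Boundedness and the fixed-graph statement follow from (3). Since $\|W(k)\|\le1$, we have $\|E(k+1)x+TGx\|\le\|E(k)x\|$. Squaring gives

$$4NT\,x^\top M_{k+1}x\ge T^2\|Gx\|^2+\|E(k+1)x\|^2-\|E(k)x\|^2 .$$

After summation with the weights $(k+1)^{-1/2}$, the last two terms together contribute $O(1)$. ∎

Under Assumption 4, each $M\in\mathcal M$ is therefore strongly monotone on the compact convex set $X$. Hence [17] there is exactly one $x_M\in X$ such that

$$\langle Mx_M,x-x_M\rangle\ge0\quad\text{for all }x\in X. \tag{5}$$

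If $0\in X$, then $x_M=0$.

The first sentence of the next lemma is due to [7]. We include a proof because we need the rates.

**Lemma 2:** All positions are bounded, $x_i(k)-z_k\to0$, and $\operatorname{dist}(z_k,X)\to0$. Moreover, $\xi_i(k)=O(\alpha_k)$, $\eta_k$ is bounded, and for large $k$,

$$z_{k+1}=z_k+\beta_k\eta_k-\nu_k+O(\alpha_k^3),\qquad \nu_k=\frac TN\sum_is_i(\nabla f_i(w_i)-g_i), \tag{6}$$

$$\eta_{k+1}=\eta_k-\beta_k\Big[\tfrac12h(z_k)\eta_k+M_k\nabla h(z_k)+O\Big(\frac{\alpha_k}{\alpha_k+\|z_k\|}\Big)+o(1)\Big]. \tag{7}$$

If the graph is fixed and all $w_i(k)$ eventually lie in $X$, then eventually $\nu_k=0$, the term $o(1)$ can be dropped, and $M_k$ can be replaced by (4).

*Proof:* By coercivity, there is $R$ such that $\langle\nabla f_i(w),w\rangle\ge f_i(w)-f_i(0)\ge T/2$ for $\|w\|\ge R$. Since $\|d_i\|^2\le s_i$, it follows that

$$\|y_i(k+1)\|\le\max\{\|w_i(k)\|,\ R+T\sqrt{s_i(0)}\}.$$

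So the $y_i$ are bounded, and eventually $d_i=s_i\nabla f_i(w_i)$. By (3), $\xi_i=O(\alpha_k)$. Since $y_i(k+1)-y_i(k)\to0$, we also have $x_i-y_i\to0$.

Summing the clock increments gives $p_i-P_k=O(1/\alpha_k)$. Hence $\eta_k$ is bounded and

$$s_i=\alpha_k-\tfrac12\alpha_k^3(p_i-P_k)+O(\alpha_k^3).$$

Averaging (2) now gives (6). As $s_i=\alpha_k+O(\alpha_k^2)$, convexity also gives

$$\operatorname{dist}(z_{k+1},X)^2\le\operatorname{dist}(z_k,X)^2-\tfrac{2T}N\alpha_k(f(z_k)-\min f)+O(\alpha_k^2).$$

For large $k$, the squared distance falls by at least $c\alpha_k$ outside any given neighborhood of $X$, and it never rises by more than $O(\alpha_k^2)$. Since $\sum\alpha_k=\infty$, it tends to zero.

Consequently $d_i=\alpha_kg_i+o(\alpha_k)$. Let $e_i(k)^\top$ be the rows of $E(k)$. Applying (3) to $\xi_i-\alpha_ke_i$ yields $\xi_i(k)=\alpha_ke_i(k)+o(\alpha_k)$. The Lipschitz and Hessian bounds on $h$ give

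$$h(y_i)=h(z_k)+\nabla h(z_k)^\top\xi_i+O\big(\alpha_k^2/(\alpha_k+\|z_k\|)\big).$$

Therefore

$$\frac1{2N}\sum_ih(y_i)g_i=-\alpha_k\Big[M_k\nabla h(z_k)+O\Big(\frac{\alpha_k}{\alpha_k+\|z_k\|}\Big)+o(1)\Big]. \tag{8}$$

Equation (7) follows from (8) and

$$\eta_{k+1}=\frac{\alpha_{k+1}}{\alpha_k}\eta_k+\frac{T\alpha_{k+1}}{2N}\sum_ih(y_i)g_i,\qquad\frac{\alpha_{k+1}}{\alpha_k}=1-\tfrac12\beta_kh(z_k)+O(\alpha_k^3).$$

In the last case of the lemma, $d_i=s_ig_i=\alpha_kg_i+O(\alpha_k^2)$. Then $\xi_i=\alpha_ke_i+O(\alpha_k^2)$, where $e_i^\top$ are the rows of $-L^+G$, and the sharper form follows. ∎

Interpolate $(z_k,\eta_k)$ linearly between the times $t_k=\sum_{s<k}\beta_s$, which grow like $\ln k$. A *limit curve* is a locally uniform limit on $\mathbf R$ of translates of this path by times tending to infinity.

**Lemma 3:** Every such sequence of translates has a convergent subsequence. Every limit curve $(z,\eta)$ is bounded and Lipschitz, with $z(t)\in X$ and

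$$\eta-\dot z\in\mathcal N_X(z)\quad\text{a.e.} \tag{9}$$

If $\mathcal M=\{M\}$, then, wherever $z\ne0$,

$$\dot\eta=-\gamma\eta-M\nabla h(z),\qquad\gamma=h(z)/2. \tag{10}$$

If in addition $0\in\operatorname{ri}X$, the orthogonal projection of (10) on $S$ holds a.e. on $\mathbf R$.

*Proof:* For $x\in X$, monotonicity of gradients gives $\langle\nabla f_i(w_i)-g_i,w_i-x\rangle\ge0$. Also $\nabla f_i(w_i)-g_i\to0$ and $w_i-z_k=O(\alpha_k)$. Thus $\|\nu_k\|^2=o(\beta_k)$ and $\langle\nu_k,z_k-x\rangle\ge-o(\beta_k)$. By (6), uniformly in $x\in X$,

$$\|z_{k+1}-x\|^2\le\|z_k-x\|^2+2\beta_k\langle\eta_k,z_k-x\rangle+o(\beta_k).$$

Taking $x$ to be the projection of $z_k$ on $X$ and summing, we get $\|z_{k'}-z_k\|\le o(1)+c\sqrt{t_{k'}-t_k}$ for $k'>k$. The interpolation of $\eta_k$ is Lipschitz by (7). The Arzelà–Ascoli argument gives convergent subsequences, and every limit satisfies

$$\|z(t)-x\|^2\le\|z(s)-x\|^2+2\int_s^t\langle\eta,z-x\rangle,\qquad s<t,\ x\in X.$$

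The choice $x=z(s)$ gives $\max_{[s,t]}\|z-z(s)\|\le2(t-s)\sup\|\eta\|$, so $z$ is Lipschitz. Dividing by $t-s$ and letting $t\downarrow s$ at a point of differentiability gives (9).

If $\mathcal M=\{M\}$, then $\sum_{s\le k}(M_s-M)/\sqrt s=o(\sqrt k)$. The numbers $\beta_k\sqrt k$ are $O(k^{-1/2})$, with increments $O(k^{-3/2})$. By summation by parts, $\sum\beta_k(M_k-M)$ tends to zero over late $t$-intervals of bounded length. On compact intervals where $z\ne0$, the factor $\nabla h(z_k)$ converges uniformly. So we may pass to the limit in the sum of (7), which gives (10).

Finally, $\dot z=0$ a.e. on $\{z=0\}$. If $0\in\operatorname{ri}X$, then (9) gives $\eta\in\mathcal N_X(0)=S^\perp$ a.e. on this set. Both sides of the projected equation therefore vanish a.e. there. ∎

*Remark 1:* In the interior of $X$, (9) and (10) become

$$\ddot z+\tfrac12h(z)\dot z+M\nabla h(z)=0 .$$

The clock rate thus acts as the potential of a heavy ball, although no agent evaluates $\nabla h$. The effect comes from the state dependence. If $h$ is replaced by a constant and the agents start at rest at any interior point of $X$ with equal, large clocks, then $z_k$ never moves.

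**Theorem 1:** Under Assumptions 1–4, if the positions converge, their limit equals $x_M$ for every $M\in\mathcal M$. In particular, it is independent of the initial positions, velocities and clocks.

*Proof:* Let $z_k\to x\in X$. If $x=0$, then $x$ satisfies (5). Otherwise, summing (8) and using $P_k\sim kTh(x)$, we obtain

$$\eta_k=-\frac2{h(x)}\bar M_k\nabla h(x)+o(1).$$

Every limit curve has $z\equiv x$, so by (9) every limit point of $\eta_k$ lies in $\mathcal N_X(x)$. Since $\nabla h(x)$ is a positive multiple of $x$, we get $-Mx\in\mathcal N_X(x)$ for all $M\in\mathcal M$. This is (5). ∎

*Remark 2:* On a fixed undirected graph, $x_M$ minimizes $(Gx)^\top L^+(Gx)$ over $X$. This is the energy dissipated in the network with conductances $a_{ij}$ when the current $g_i^\top x$ is injected at node $i$.

**Theorem 2:** Let Assumptions 1–4 hold and let $\mathcal M=\{M\}$. The positions converge to $x_M$ from all initial values in either of the following cases.

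(a) $M$ is symmetric and $0\in\operatorname{ri}X$.

(b) $0\notin X$ and $\|M\|^2/\mu\le\phi_-/(16\phi_+^2)$. Here $\mu=\min\{x^\top Mx:x\in S,\|x\|=1\}$, and $\phi_-,\phi_+$ are the minimum and maximum of $\phi(\|x\|)$ on $X$.

*Proof:* (a) Let $\Pi$ be the orthogonal projection on $S$, let $\tilde\eta=\Pi\eta$, and let $A=\Pi M|_S$, which is symmetric and positive definite. Put $V_1=h(z)+\frac12\langle A^{-1}\tilde\eta,\tilde\eta\rangle$. Since $0\in X$, (9) gives $\langle\nabla h(z),\eta-\dot z\rangle\ge0$. Hence, along limit curves,

$$\dot V_1\le-\gamma\langle A^{-1}\tilde\eta,\tilde\eta\rangle\quad\text{a.e.}$$

Choose a limit point of $(z_k,\eta_k)$ at which $V_1$ is largest, and a limit curve passing through it at $t=0$. Then $V_1$ is constant for $t\le0$, so $\tilde\eta=0$ there. By (10), $z=0$ there as well. The largest value is thus $h(0)$, which forces $z_k\to0$.

(b) Fix a limit curve and write $\phi=\phi(\|z\|)$. Define $\lambda$ and $\hat z$ by

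$$\lambda(t)=\int_{-\infty}^te^{-\int_s^t\gamma}\phi\,ds,\qquad\lambda(t)\hat z(t)=\int_{-\infty}^te^{-\int_s^t\gamma}\phi z\,ds .$$

Since $\eta$ is bounded on $\mathbf R$, (10) gives $\eta=-\lambda M\hat z$. Also $4\phi_-/\pi\le\lambda\le8\phi_+/\pi$. Put

$$\tilde z=z-x_M,\quad D=\hat z-z,\quad J=\langle Mx_M,\tilde z\rangle\ge0,\quad\Gamma=\frac{\|M\|^2}\mu\ge\mu,\quad B=\frac{\pi^2\phi_-}{64\phi_+^2}.$$

Then $\dot D=-(\phi/\lambda)D-\dot z$, and $\phi/\lambda\ge B\lambda$. By (9), $\langle\dot z,\tilde z\rangle\le\langle\eta,\tilde z\rangle$. Moreover $\|\dot z\|^2=\langle\eta,\dot z\rangle$ a.e., because $s\mapsto\langle\eta(t)-\dot z(t),z(s)\rangle$ is maximal at $s=t$. These relations and Young's inequality give

$$\tfrac d{dt}\tfrac12\|\tilde z\|^2\le\lambda\big(-J-\tfrac\mu2\|\tilde z\|^2+\tfrac\Gamma2\|D\|^2\big),$$

$$\dot J=-\frac{\|\dot z\|^2}\lambda-\langle M(\tilde z+D),\dot z\rangle\le-\frac{\|\dot z\|^2}{2\lambda}+\lambda\mu\Gamma(\|\tilde z\|^2+\|D\|^2),$$

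$$\tfrac d{dt}\tfrac B2\|D\|^2\le-\frac{\lambda B^2}2\|D\|^2+\frac{\|\dot z\|^2}{2\lambda}.$$

Therefore $V_2=\frac12\|\tilde z\|^2+\frac1{4\Gamma}(J+\frac B2\|D\|^2)$ satisfies

$$\dot V_2\le-\lambda\Big[J+\frac\mu4\|\tilde z\|^2+\frac{B^2-6\Gamma^2}{8\Gamma}\|D\|^2\Big].$$

The hypothesis and $\pi^4>96$ give $B^2>6\Gamma^2$, so $\dot V_2\le-cV_2$. Since $V_2$ is nonnegative and bounded on all of $\mathbf R$, it vanishes. Every limit curve thus has $z\equiv x_M$. ∎

Next we show that symmetry cannot be dropped in (a). We identify $\mathbf R^2$ with $\mathbf C$.

**Theorem 3:** Let Assumptions 1–3 hold with a fixed graph, and let $X=\{x\in\mathbf R^2:\|x\|\le1/2\}$. Suppose the matrix (4) is

$$M=\begin{bmatrix}a&b\\-b&a\end{bmatrix},\qquad b>0,\quad 8b^2\le a .$$

Let $r_0\in(0,1/2)$ be the unique solution of

$$r_0\cosh(r_0)H(r_0)^2=2b^2/a. \tag{11}$$

Then every trajectory satisfies either $z_k\to0$ or

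$$|z_k|\to r_0,\qquad k\arg(z_{k+1}/z_k)\to a/(2b). \tag{12}$$

Alternative (12) holds on a nonempty open set of initial values. When it holds, the limit points of each position fill the circle of radius $r_0$.

*Proof:* The left side of (11) increases from $0$ and exceeds $\pi^2/32>1/4\ge2b^2/a$ at $1/2$, so $r_0$ is well defined.

First, we construct a Lyapunov function. By Lemma 3, limit curves satisfy a.e.

$$\dot z=\eta-\nu z,\qquad\dot\eta=-\gamma\eta-(a-\mathrm ib)\nabla h(z), \tag{13}$$

where $\nu\ge0$, and $\nu=0$ unless $r:=|z|$ equals $1/2$. The angular momentum $\ell=\operatorname{Im}(\bar z\eta)$ obeys

$$\dot\ell=\gamma(\Lambda(r)-\ell)-\nu\ell,\qquad\Lambda(r)=2brH'(r)/H(r). \tag{14}$$

The function $\Lambda$ is strictly increasing on $[0,1/2]$, because

$$r\Lambda'/\Lambda=1-r\tanh r-rH'/H\ge1-1/4-1/\pi>0 .$$

On limit curves we have $0\le\ell\le\Lambda(1/2)$, since otherwise (14) would make $\ell$ unbounded in backward time.

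Let $\rho$ be the inverse of $\Lambda$, extended by $1/2$ beyond $\Lambda(1/2)$. Define

$$V_3=\tfrac12|\eta|^2+aH(r)-\int_1^\ell\frac{s\,ds}{\rho(s)^2}\quad(\ell>0),\qquad V_3=+\infty\quad(\ell\le0).$$

Since $\rho(s)$ is of order $s$ near zero, $V_3$ is continuous from $\mathbf C^2$ to $(-\infty,+\infty]$. For $\ell>0$, let $\eta_r=\operatorname{Re}(\bar z\eta)/r$, so that $|\eta|^2=\eta_r^2+\ell^2/r^2$. From (13),

$$\tfrac d{dt}\big(\tfrac12|\eta|^2+aH(r)\big)=-\gamma\eta_r^2+\gamma\ell r^{-2}(\Lambda(r)-\ell)-\nu arH'(r).$$

Combining this with (14) and writing $\rho=\rho(\ell)$, we obtain

$$\dot V_3=-\gamma\eta_r^2-\gamma\ell\,(\rho^{-2}-r^{-2})(\Lambda(r)-\Lambda(\rho))-\nu\big(arH'(r)-\ell^2/\rho^2\big). \tag{15}$$

The second term is nonpositive because $\Lambda$ is increasing. For the third, $\ell/\rho=2bH'(\rho)/H(\rho)\le4b/\pi$, and so

$$\ell^2/\rho^2\le2a/\pi^2<a/(4\cosh\tfrac12)=\tfrac a2H'(\tfrac12).$$

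Thus $V_3$ is nonincreasing.

If $V_3$ is finite and constant on an interval, then $\eta_r=0$, $\ell=\Lambda(r)$ and $\nu=0$ a.e. there. Differentiating $\operatorname{Re}(\bar z\eta)=0$ gives $\Lambda(r)^2/r^2=arH'(r)$, which is (11). The curve then lies on the periodic orbit

$$\mathcal O=\{|z|=r_0,\ \eta=\mathrm i\omega z\},\qquad\omega=\Lambda(r_0)/r_0^2=aH(r_0)/(2b).$$

Let $V^*$ be the value of $V_3$ on $\mathcal O$.

Next, we prove the dichotomy. We claim that $V_3$ has a limit, possibly infinite, along the interpolated trajectory. Otherwise, choose $c_1<c_2$ strictly between its lower and upper limits, with $c_1\ne V^*$. There are arbitrarily late intervals on which $V_3$ passes from $c_1$ to $c_2$ while staying between them. Translate their left endpoints to zero and pass to a limit curve. If their lengths are bounded along a subsequence, $V_3$ rises from $c_1$ to $c_2$ on that curve, contrary to (15). If the lengths tend to infinity, then $V_3\equiv c_1$ for $t\ge0$, contrary to $c_1\ne V^*$. This proves the claim.

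If the limit is infinite, then $\ell\equiv0$ on every limit curve. Equation (14) gives $r\equiv0$, so $z_k\to0$. If the limit is finite, every limit curve lies on $\mathcal O$. Then eventually $\nu_k=0$, and (6) gives

$$z_{k+1}/z_k=1+\mathrm i\omega\beta_k+o(\beta_k),\qquad\beta_k\sim1/(kH(r_0)).$$

This is (12). The angular increments tend to zero and have infinite sum, so the limit points fill the circle.

Finally, we find an open set of rotating trajectories. The minimizers of $V_3$ on $\{r\le1/2,\ \ell\le\Lambda(1/2)\}$ form exactly $\mathcal O$. Indeed, for fixed $r>0$ the minimum is attained only at $\eta_r=0$, $\ell=\Lambda(r)$. The derivative of this minimum in $r$ is

$$aH'-\Lambda^2/r^3=H'\big(a-2b^2/(r\cosh(r)H^2)\big),$$

which changes sign from negative to positive at $r_0$. So for small $\epsilon>0$, the part $U$ of this region where $V_3\le V^*+\epsilon$ is a compact neighborhood of $\mathcal O$ inside $\{0<r<1/2,\ \ell<\Lambda(1/2)\}$. Near $U$, (13) is a smooth equation with $\nu=0$. By (15) and its equality case, the flow for times in $[1,2]$ maps $U$ into a compact subset of $\operatorname{int}U$.

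With $e_i^\top$ the rows of $-L^+G$, consider initial values with $P_0$ large and

$$(z_0,\eta_0)\in\operatorname{int}U,\qquad|p_i(0)-P_0|<c_0/\alpha_0,\qquad\|\xi_i(0)-\alpha_0e_i\|<\alpha_0^2 .$$

They form an open set, which is nonempty for a large fixed $c_0$ because $G$ has rank two. The bounds $p_i\ge P_k/2$, $\sum_{s<k}\alpha_s=O(1/\alpha_k)$ and $\sum_{s\le k}\theta^{k-s}\alpha_s^j=O(\alpha_k^j)$ hold uniformly on this set. Hence, as long as $(z_k,\eta_k)$ stays near $U$, we have inductively $w_i\in X$ and $d_i=s_ig_i$, and the estimates of Lemma 2 hold from $k=0$ with uniform constants.

Thus (6) and (7) form an Euler scheme for (13), with errors $O(\alpha_0\beta_k)$ per step. By Gronwall's inequality, it follows the flow within $O(\alpha_0)$ over any time interval of length between $1$ and $2$ that starts in $U$. For large $P_0$, it is therefore in $U$ again at the end of the interval. By induction it stays near $U$ forever, which excludes $z_k\to0$. ∎

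**Corollary 1:** For a fixed graph satisfying Assumptions 2 and 3, the following are equivalent.

(i) The graph is undirected.

(ii) The positions converge from all initial values, for all objective functions in any dimension that satisfy Assumptions 1 and 4 and have $0\in\operatorname{ri}X$.

*Proof:* Theorem 2(a) and (4) show that (i) implies (ii). If $L\ne L^\top$, the antisymmetric part of $L^+$ is nonzero on $\mathbf 1^\perp$. Choose two vectors in $\mathbf 1^\perp$, orthonormal for the symmetric part, on which the antisymmetric part takes a value $\kappa>0$. Let the columns of $G$ be these vectors multiplied by $\epsilon$, and set

$$f_i(x)=g_i^\top x+\psi(x),\qquad\psi(x)=\max\{0,\|x\|^2-1/4\}^3. \tag{16}$$

These functions are convex and $C^2$, Assumptions 1 and 4 hold, and $X$ is the disc of radius $1/2$. We have $a=\epsilon^2/(2N)$ and $b=\kappa a$. For small $\epsilon$, Theorem 3 applies and (ii) fails. ∎

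For three agents, the first alternative of Theorem 3 is exceptional. The next result needs no rotational symmetry.

**Theorem 4:** Let Assumptions 1–3 hold with a fixed graph, $N=3$, $q=2$, $f_i\in C^2$ and $0\in\operatorname{int}X$. If the matrix (4) has no real eigenvalue, then the initial positions, velocities and clocks for which the positions converge form a set of Lebesgue measure zero.

*Proof:* Since $M$ is invertible, $G$ has rank two and Assumption 4 holds. By Theorem 1, the only possible limit is $0$. It suffices to consider the autonomous map (2) on the variables $(y,p)$. We show that convergent trajectories must crowd into regions of small volume, and that the map does not allow this.

*Step 1: Convergent trajectories are confined.* Suppose $z_k\to0$, so the last case of Lemma 2 applies. We use a function of Chetaev type. Let $\zeta M=\lambda\zeta$, with $\zeta\neq0$ a complex row vector and $\lambda\notin\mathbf R$. Then $\zeta$ is injective on $\mathbf R^2$. Choose $\chi\in\mathbf C$ with $\operatorname{Re}\chi=1$ and $\operatorname{Re}(\chi\lambda)=-1$, and put

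$$C_k=\operatorname{Re}\big(\chi\,\overline{\zeta z_k}\,\zeta\eta_k\big),\qquad Q_k=\|z_k\|+\|\eta_k\|^2 .$$

Then $|C_k|\le c\|z_k\|^{1/2}Q_k$ and $C_k\to0$. By (6) and (7), for large $k$,

$$C_{k+1}-C_k=\beta_k\big[|\zeta\eta_k|^2+\phi(\|z_k\|)|\zeta z_k|^2-\tfrac12h(z_k)C_k+O(\alpha_k)\big]\ge\beta_k(cQ_k-c'\alpha_k), \tag{17}$$

where the term containing $\phi$ is zero if $z_k=0$.

Thus, for large $k$, $|C_k|\ge\alpha_k$ implies $C_{k+1}-C_k\ge\beta_k|C_k|$. If $C_k\ge\alpha_k$ at such a time, then $C_k$ increases forever, contradicting $C_k\to0$. If $C_k\le-\alpha_k$, then $-C_k/\alpha_k$ does not increase at the next step, because $\alpha_{k+1}\ge(1-\beta_k)\alpha_k$. If $C_k>-\alpha_k$, then (17) gives $C_{k+1}\ge-2\alpha_{k+1}$. Hence $C_k=O(\alpha_k)$.

Summing (17) gives $\sum_{K\le k<2K}Q_k=O(K^{1/2})$. So $Q_k\le K^{-2/5}$ for all but $o(K)$ of these times. Since $N=3$, $G^\top$ is injective on $\mathbf 1^\perp$, and therefore $\|p(k)-P_k\mathbf 1\|\le c\|\eta_k\|/\alpha_k$. It follows that, for all but $o(K)$ times in $[K,2K)$, the point $Y_k=(z_k,p(k))\in\mathbf R^5$ lies in

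$$R_K=\{\|z\|\le K^{-2/5},\ \|p-P\mathbf 1\|\le K^{1/3},\ 0\le P\le2K\},\qquad\operatorname{vol}R_K=O(K^{13/15}).$$

*Step 2: Volume cannot be lost.* Fix a small $\epsilon>0$. Let $\mathcal A$ be the Borel set of states whose trajectories have $z_k\to0$ and, for all $k\ge0$,

$$d_i=s_ig_i,\qquad p_i\ge\epsilon^{-4/3},\qquad\|\xi\|\le\epsilon T/8 .$$

It is forward invariant, and every convergent trajectory enters it. We show that it is null.

The matrix $W^\top W$ is stochastic, irreducible and positive semidefinite, so $W$ has norm $\theta<1$ on $\mathbf 1^\perp$. Let $\Delta$ denote the difference of two states in $\mathcal A$, let $\underline p$ be their smallest clock, and let a prime denote the next step. From (2), with $c$ independent of $\epsilon$,

$$\|\Delta z'-\Delta z\|\le c\underline p^{-3/2}\|\Delta p\|,\qquad\|\Delta p'-\Delta p\|\le c(\|\Delta z\|+\|\Delta\xi\|),$$

$$\|\Delta\xi'\|\le\theta\|\Delta\xi\|+c\underline p^{-3/2}\|\Delta p\| .$$

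Use the norm $|Y|=\|z\|+\epsilon\|p\|$, and take $4c\epsilon<1-\theta$. If $\|\Delta\xi\|\le\kappa|\Delta Y|$ with $\kappa\le1$, then

$$|\Delta Y'-\Delta Y|\le3c\epsilon|\Delta Y|,\qquad\|\Delta\xi'\|\le\kappa'|\Delta Y'|,\qquad\kappa'=\frac{\theta\kappa+c\epsilon^{-1}\underline p^{-3/2}}{1-3c\epsilon}\le1. \tag{18}$$

Suppose $\mathcal A$ has positive measure. By Fubini's theorem, it contains a set $\mathcal Y\times\{\xi(0)\}$, where $\mathcal Y\subset\mathbf R^5$ is compact, has positive volume, and $P$ varies on it by less than $T/2$. Define $\Psi_k(Y_0)=Y_k$ on $\mathcal Y$. Iterating (18) from $\kappa=0$ shows that each $\Psi_k$ is bi-Lipschitz. It also shows that $\xi(k)$ is a function of $Y_k$ with Lipschitz constant $O(k^{-3/2})$.

Extend this function to $\mathbf R^5$ with a Lipschitz constant of the same order. Then

$$(z,p)\mapsto\Big(z-\frac T3\sum_ip_i^{-1/2}g_i,\ \big(p_i+Th(z+\xi_i(z,p))\big)_i\Big)$$

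is a Lipschitz extension of $Y_k\mapsto Y_{k+1}$ to $\{\min_ip_i>k\pi T/4\}$. Its derivative a.e. has the block form

$$\begin{bmatrix}I&O(k^{-3/2})\\O(1)&I+O(k^{-3/2})\end{bmatrix},$$

with determinant $1+O(k^{-3/2})$. These errors are summable. By the area formula, and the bi-Lipschitz property for the first finitely many steps, there is $c_1>0$ such that $\operatorname{vol}\Psi_k(\mathcal Y')\ge c_1\operatorname{vol}\mathcal Y'$ for all $k$ and all measurable $\mathcal Y'\subset\mathcal Y$.

The sets $\Psi_k(\mathcal Y)$ are pairwise disjoint. To see this, compare one trajectory at a time $j\ge1$ with another at time $0$. Their mean clocks differ by more than $(\pi/4-1/2)T>T/4$, so $|\Delta Y|>\epsilon T/4\ge\|\Delta\xi\|$. By (18), $\Delta Y$ never vanishes afterwards. Consequently,

$$\operatorname{vol}R_K\ge c_1\int_{\mathcal Y}\#\{k\in[K,2K):\Psi_k(Y)\in R_K\}\,dY .$$

By Step 1 and dominated convergence, the right side is asymptotic to $c_1K\operatorname{vol}\mathcal Y$. This contradicts $\operatorname{vol}R_K=o(K)$, so $\mathcal A$ is null.

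*Step 3: Preimages of null sets are null.* At each state, (2) agrees with one of eight maps, according to which $d_i$ are switched off. Each of them is $C^1$ where all $y_i\ne0$. For fixed $y$, its Jacobian determinant is a polynomial in $(s_1,s_2,s_3)$ with constant term $(\det W)^2$. This term is nonzero, since (1) gives $x^\top Wx\ge(1-TN)\|x\|^2$. Each map is therefore a local diffeomorphism a.e., and pulls null sets back to null sets. The convergent initial states lie in the countable union of the iterated preimages of $\mathcal A$, which is null. ∎

## IV. EXAMPLES

The examples are evaluated from the theorems, without simulation. Take one second-order agent, two first-order agents, $T=\sigma=0.1$, unit edge weights, and

$$g_j=(\cos(2\pi j/3),\ \sin(2\pi j/3))^\top,\qquad j=1,2,3 .$$

### A. EXAMPLE 1

Use the costs (16) and the directed triangle $a_{12}=a_{23}=a_{31}=1$. Viewed as a complex vector, $(g_1,g_2,g_3)$ is an eigenvector of $L$ with eigenvalue $1-e^{2\pi\mathrm i/3}$. Since $G^\top G=\frac32I$, (4) gives $a=1/8$ and $b=\sqrt3/24$. Thus $8b^2\le a$, and (11) reads

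$$r_0\cosh(r_0)(\arctan e^{r_0})^2=1/12,\qquad r_0\approx0.116 .$$

By Theorems 3 and 4, for almost every initial value the agents reach consensus and then travel together along this circle forever. The angle swept is asymptotic to $(\sqrt3/2)\ln k$. Each revolution asymptotically multiplies $k$ by $e^{4\pi/\sqrt3}\approx1415$, so the motion could easily be mistaken for convergence in a simulation.

If the three reverse edges are added, then $M=I/12$. By Theorem 2(a), every trajectory then converges to the origin.

### B. EXAMPLE 2

Replace $\psi(x)$ in (16) by $\psi(x-(3,4)^\top)$. Then $X$ is the disc of radius $1/2$ centered at $(3,4)^\top$, and $\phi_-/(16\phi_+^2)>7$.

For the undirected triangle, $M=I/12$. For the undirected path with middle node $3$, $M=\operatorname{diag}(1/12,1/4)$. In both cases $\|M\|^2/\mu\le3/4$, so Theorem 2(b) applies. On the triangle, all trajectories converge to $(2.7,3.6)^\top$. On the path, they converge to the minimizer of $x^\top\operatorname{diag}(1,3)x$ over $X$. This is a different point, since $(2.7,10.8)$ is not parallel to $(3,4)$.

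Now alternate between the two graphs at the times $k=j!$. By (3), $M_k$ approaches the matrix of the active graph geometrically after each switch. The times before $j!$ carry a vanishing share of the weight in $\bar M_{(j+1)!}$, so both matrices belong to $\mathcal M$. By Theorem 1, the positions converge for no initial value, although the graph is undirected and connected at every step.

## V. CONCLUSION

The state-dependent clocks of [7] give the network a momentum along the optimal set. When the local costs distinguish the minimizers, this momentum leaves at most one possible limit. When the origin lies in the relative interior of the optimal set, a fixed undirected graph always reaches that limit, whereas every other fixed balanced, strongly connected graph admits costs with a stable rotation. For three agents in the plane, under the hypotheses of Theorem 4, nonconvergence occurs from almost every initial value.

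Two questions remain open. We have not proved the almost-everywhere statement for more than three agents. We also have not determined whether fixed undirected graphs always give convergence when $0\notin\operatorname{ri}X$ and Theorem 2(b) does not apply.

## REFERENCES

[1] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, no. 1, pp. 48–61, 2009.

[2] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, no. 4, pp. 922–938, 2010.

[3] P. Wang, P. Lin, W. Ren, and Y. Song, "Distributed subgradient-based multiagent optimization with more general step sizes," *IEEE Trans. Autom. Control*, vol. 63, no. 7, pp. 2295–2302, 2018.

[4] P. Lin, W. Ren, and J. A. Farrell, "Distributed continuous-time optimization: Nonuniform gradient gains, finite-time convergence, and convex constraint set," *IEEE Trans. Autom. Control*, vol. 62, no. 5, pp. 2239–2253, 2017.

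[5] P. Lin, W. Ren, C. Yang, and W. Gui, "Distributed continuous-time and discrete-time optimization with nonuniform unbounded convex constraint sets and nonuniform stepsizes," *IEEE Trans. Autom. Control*, 2019, arXiv:1703.08898.

[6] P. Lin, W. Ren, C. Yang, and W. Gui, "Distributed optimization with nonconvex velocity constraints, nonuniform position constraints and nonuniform stepsizes," *IEEE Trans. Autom. Control*, vol. 64, no. 6, pp. 2575–2582, 2019.

[7] L. Mo, J. Li, and J. Huang, "Distributed optimization algorithm for discrete-time heterogeneous multi-agent systems with nonuniform stepsizes," *IEEE Access*, vol. 7, pp. 87303–87312, 2019.

[8] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Math. Program.*, vol. 195, 2022.

[9] J. Bolte, C. W. Combettes, and E. Pauwels, "The iterates of the Frank–Wolfe algorithm may not converge," *Math. Oper. Res.*, vol. 49, 2024.

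[10] C. Traoré and E. Pauwels, "Sequential convergence of AdaGrad algorithm for smooth convex optimization," *Oper. Res. Lett.*, vol. 49, 2021.

[11] M. Besançon and T. Q. Le, "On the iterate convergence of AdaGrad for generalized smooth convex optimization," arXiv:2608.00482, 2026.

[12] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Autom. Control*, vol. 59, no. 3, pp. 781–786, 2014.

[13] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[14] Z. Li, T. Wang, and S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," in *Proc. ICLR*, 2022.

[15] O. N. Kirillov, *Nonconservative Stability Problems of Modern Physics*. De Gruyter, 2013.

[16] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, no. 11, pp. 2506–2517, 2009.

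[17] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*. Academic Press, 1980.
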